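# Minimax limits of two sample tests of spectral densities under long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent Gaussian stationary series of arbitrary lengths are observed. Each spectral density is a Hölder function, bounded away from zero, times a fractional pole with unknown memory parameter at most $D<1/4$. The minimax $\mathcal L_2$ separation rate for testing their equality is determined up to constants. For a common smoothness $\eta$ and shorter length $n$, the short memory rate $n^{-2\eta/(4\eta+1)}$ of Nadin, Krivobokova and Enikeeva is attainable if and only if $\eta\ge1/4$ and the Hurst exponent $D+1/2$ is smaller than $5/8+1/(32\eta+8)$. Different smoothness levels $\eta$ under the null and $\eta_1,\eta_2$ under the alternative are covered whenever $\eta\ge\min\{\eta_1,\eta_2,1/2\}$. The test that attains the lower bound uses the smoothness classes and an upper bound on the memory parameters, and adapts to their actual values.

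## 1 Introduction

The comparison of two stationary time series through their spectra goes back at least to Coates and Diggle (1986). Nonparametric tests built on an $\mathcal L_2$ distance were developed by Eichler (2008), Dette and Paparoditis (2009) and Jentsch and Pauly (2015), and Preuß and Hildebrandt (2013) allowed the lengths to differ. These papers derive limit distributions under short memory. On the minimax side, Ermakov (1994) and Butucea and Zgheib (2016) found sharp boundaries for testing that a Gaussian series is white noise. Butucea and Tribouley (2006) studied the two sample problem for independent observations.

The closest work is Nadin, Krivobokova and Enikeeva (2026). They observe Gaussian series of lengths $n_1,n_2$ with bounded spectral densities. The Hölder smoothness is $\eta$ under the null and $\eta_1,\eta_2$ under the alternative, all at least $1/2$. Under a restriction on $\log n_1/\log n_2$, they bound the separation radius from above by a multiple of
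$$
(n_1^{-1}+n_2^{-1})^{2\eta^*/(4\eta^*+1)},\qquad \eta^*=\min\{\eta,\eta_1,\eta_2\}. \tag{1}
$$
For optimality they refer to the classical theory in Ingster and Suslina (2003). They then apply their test to electroencephalography (EEG) recordings whose Hurst exponents they estimate at about $0.66$ to $0.72$. A process with such an exponent has an unbounded spectral density. This raises the question of how much memory the rate (1) can tolerate.

For long memory series there are goodness-of-fit tests (Faÿ and Philippe, 2002), tests for equality of memory parameters (Lavancier et al., 2010) and minimax bounds for estimating such a parameter (Giraitis et al., 1997). We know of no separation rates in $\mathcal L_2$. The white noise approximation of Golubev et al. (2010) does not supply them, since it requires bounded densities of smoothness above $1/2$.

We add a pole of unknown order $d_k\le D<1/4$ to each density in the model of Nadin et al. (2026) and prove a lower bound for all lengths and smoothness levels. We show that it is attained when $\eta\ge\min\{\eta_1,\eta_2,1/2\}$, which includes their whole range. For a common smoothness $\eta\ge1/4$, the rate (1) survives below the Hurst exponent $5/8+1/(32\eta+8)$. At this value it loses a power of $\log n$, which we determine, and beyond it a power of $n$. The reported EEG exponents lie beyond it for every $\eta\ge2/3$.

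Memory also changes what a longer recording is worth. Suppose that $1/2\le\eta\le\eta_1<\eta_2$, and that the first, rougher series is the longer one. Under short memory its extra observations improve on (1), by a power of $n_2$ when the lengths differ polynomially. Beyond the memory threshold for $\eta_1$ they do not improve the rate at all.

Several ideas below are borrowed. Priors made of bumps with random signs are due to Ingster. Partitions adapted to a weight appear in the local testing theory of Balakrishnan and Wasserman (2019). The critical frequency window at the pole is that of Giraitis et al. (1997), and our pilot estimator is a version of that of Robinson (1994). The product of two sample sizes, and statistics that subtract two squared distances, are known from likelihood-free testing (Huang and Meyn, 2012; Gerber and Polyanskiy, 2024). Like Golubev et al. (2010), we bound a time series experiment by a more informative one with independent parts. Our bound is exact, and comes from writing the process as a sum of independent stationary processes, one for each bump.

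## 2 Problem Statement

The data are independent vectors $\mathbf X_k=(X_{k,1},\dots,X_{k,n_k})^{\mathsf T}\sim\mathcal N\{0,\Sigma_{n_k}(f_k)\}$, $k=1,2$, labelled so that $n_1\ge n_2$. We write
$$
\Sigma_n(f)_{ij}=\frac1{2\pi}\int_{-\pi}^{\pi}f(x)\cos\{(i-j)x\}\,dx,\qquad \|f\|_2^2=\frac1{2\pi}\int_{-\pi}^{\pi}f^2 .
$$
Fix $0<c<M_0$ and $M_1>0$. For $s>0$, let $\mathcal F_s$ consist of the even $2\pi$-periodic functions $g$ such that
$$
c\le g\le M_0,\qquad \|g^{(\lfloor s\rfloor)}(\cdot+t)-g^{(\lfloor s\rfloor)}\|_\infty\le M_1|t|^{s-\lfloor s\rfloor}\quad\text{for all }t.
$$
Memory enters through the usual fractional factor:
$$
w_d(x)=|2\sin(x/2)|^{-2d},\qquad \mathcal F_s(D)=\{w_dg:\ 0\le d\le D,\ g\in\mathcal F_s\}.
$$
The density $w_dg$ has Hurst exponent $d+1/2$, and is square integrable exactly when $d<1/4$. For $\eta,\eta_1,\eta_2>0$, the null and the alternative are
$$
\mathcal B^0(D)=\{(f,f):f\in\mathcal F_\eta(D)\},
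$$
$$
\mathcal B^1(D,\rho)=\{(f_1,f_2)\in\mathcal F_{\eta_1}(D)\times\mathcal F_{\eta_2}(D):\|f_1-f_2\|_2\ge\rho\}.
$$
Under the alternative the two memory parameters may differ. The case $D=0$ is the problem of Nadin et al. (2026).

**Definition 1.** Let $\alpha,\beta>0$ with $\alpha+\beta<1$. For a test $\psi$, let $\rho(\psi,D)$ be the infimum of those $\rho$ for which $\mathrm P(\psi=0)\le\beta$ throughout $\mathcal B^1(D,\rho)$. The minimax separation boundary $\rho^*(D)$ is the infimum of $\rho(\psi,D)$ over all tests of level $\alpha$ on $\mathcal B^0(D)$.

Put $\bar\eta=\max\{\eta,\eta_1\}$ and $\sigma=\min\{\eta_1,\eta_2,1/2\}$. Three triples, each made of two lengths and a smoothness, govern the problem:
$$
\mathsf t_1=(n_1,n_1;\eta_1),\qquad \mathsf t_2=(n_2,n_2;\eta_2),\qquad \mathsf t_3=(n_1,n_2;\bar\eta).
$$
We denote the inner product and norm of $\mathcal L_2(0,\pi)$ by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, so that $\|f\|=\pi^{1/2}\|f\|_2$ for even $f$. The constants in $\lesssim$ and $\asymp$ never depend on the lengths or on the particular densities.

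## 3 Testing procedure

We estimate each density on a partition of $(0,\pi]$ whose cells widen towards the pole, where the periodogram is noisiest. Fix a bound $\bar D<1/4$ on the memory parameters and an integer $q\ge\max\{\eta,\eta_1,\eta_2,2/\sigma\}$. The test never rejects if $n_2$ is below a sufficiently large constant.

### 3.1 Data transformation

1. **Tapered periodograms.** For series $k$, let $m=\lfloor n_k/4\rfloor$, and let $\tau_t$ be proportional to $(m-|t|)_+$ with $\sum_t\tau_t^2=1$. Two disjoint parts of the series give
$$
Y_k'(x)=\Big|\sum_t\tau_tX_{k,m+t}e^{itx}\Big|^2,\qquad Y_k''(x)=\Big|\sum_t\tau_tX_{k,3m+t}e^{itx}\Big|^2 .
$$

2. **Pilot values.** Let $Q_k(x)=\int_x^{2x}Y_k'$, $x_0=n_2^{-1/2}$ and $\mu=n_2^{-\sigma/4}$. Set
$$
\hat d_k=\tfrac12-\tfrac12\log_2\{Q_k(2x_0)/Q_k(x_0)\}.
$$
Let $a_k$ be the point of $[0,\bar D]$ closest to $\mu\lceil\hat d_k/\mu+1/2\rceil$, and put $A=\max\{a_1,a_2\}$.

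3. **Partitions.** A cell is a dyadic interval $I=(\pi i2^{-j},\pi(i+1)2^{-j}]$, and $b_I$ is its right endpoint. Given $D$ and a triple $(N,n;s)$ with $N\ge n$, choose $\epsilon=\pi2^{-j}$ with $\epsilon\le n^{-1/(2s+1)}<2\epsilon$, and define
$$
\kappa=\frac{4D}{2s+1},\qquad \Lambda=\int_\epsilon^\pi x^{-(4s+1)\kappa}dx,\qquad h(x)=(Nn\Lambda)^{-1/(4s+1)}x^{-\kappa}.
$$
The partition $\mathcal P_D(N,n;s)$ has first cell $(0,\epsilon]$. Each interval $(b/2,b]$, $b=2\epsilon,4\epsilon,\dots,\pi$, is cut into the longest equal cells of length at most $\max\{h(b),1/n\}$. With $\vee$ denoting common refinement, we use
$$
\mathcal P_0=\mathcal P_A(\mathsf t_2),\qquad \mathcal P_2=\mathcal P_0\vee\mathcal P_A(\mathsf t_3),\qquad
\mathcal P_1=\begin{cases}\mathcal P_2\vee\mathcal P_A(\mathsf t_1),&\eta>\eta_1,\\ \mathcal P_2,&\eta\le\eta_1.\end{cases}
$$

4. **Local fit.** Let $\mathcal E$ be the span of the functions $x^{i-2a_k}(\log x)^j$, where $0\le i,j\le q$ and $k=1,2$. For a partition $\mathcal P$, let $V(\mathcal P)$ be the space of functions that agree on each cell with an element of $\mathcal E$. Put $I^\circ=I\cap(b_I/2,b_I]$, which equals $I$ except for the first cell. On each cell $I$, define $\Pi_{\mathcal P}u$ as the element of $\mathcal E$ closest to $u$ in $\mathcal L_2(I^\circ)$. Thus the fit is extrapolated into the pole. Write $\Pi_j=\Pi_{\mathcal P_j}$ and
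$$
\hat f_k'=\Pi_kY_k',\qquad \hat f_k''=\Pi_kY_k''.
$$

### 3.2 Test statistic

Let $P_j$ be the orthogonal projection of $\mathcal L_2(0,\pi)$ onto $V(\mathcal P_j)$. The statistic is
$$
S=\langle\hat f_1'-\hat f_2',\hat f_1''-\hat f_2''\rangle-\langle\hat f_2'-P_0\hat f_2',\hat f_2''-P_0\hat f_2''\rangle .
$$
The subtraction removes the product of the fine scale noise of the short series with itself, and keeps its product with the long series. For the critical value, put
$$
r^2=\int_\epsilon^\pi x^{-4D}h(x)^{2s}dx,\qquad \omega_D^\circ(N,n;s)=\max\{r,\ \epsilon^{s+1/2-2D},\ n^{-s}\},
$$
and $\varphi^\circ(D)=\max_j\omega_D^\circ(\mathsf t_j)$. With a sufficiently large constant $C_0$, the test is
$$
\psi=\mathbf 1\{S>C_0\,\varphi^\circ(A)^2\}. \tag{2}
$$

### 3.3 Main result

Define the critical memory
$$
D^*(s)=\frac{2s+1}{16s+4}=\frac18+\frac1{32s+8}.
$$
Let $\ell=(\log en)^{2D}$ if $D=D^*(s)$, and $\ell=1$ otherwise. Set
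$$
\omega_D(N,n;s)=\max\Big\{\ell\,(Nn)^{-\frac{s}{4s+1}},\ \ n^{-\frac12+\frac{2D}{2s+1}},\ \ n^{-s}\Big\},
$$
$$
\varphi(D)=\max\{\omega_D(n_1,n_1;\eta_1),\ \omega_D(n_2,n_2;\eta_2),\ \omega_D(n_1,n_2;\bar\eta)\}.
$$
The three terms of $\omega_D$ come from many small bumps, from one bump next to the pole, and from lags that a series of length $n$ does not contain.

**Assumption 1.** The smoothness under the null satisfies $\eta\ge\min\{\eta_1,\eta_2,1/2\}$.

This holds if $\eta\ge1/2$, and also if $\eta=\eta_1=\eta_2$.

**Theorem 1.** *Let $\eta,\eta_1,\eta_2>0$ and $0\le D\le\bar D<1/4$. There are positive constants $C_*,C^*$, depending only on $\alpha,\beta,c,M_0,M_1,\eta,\eta_1,\eta_2,D,\bar D$, such that the following holds for all $n_1\ge n_2\ge1$.*

*(i) The separation boundary satisfies $\rho^*(D)\ge C_*\varphi(D)$.*

*(ii) Under Assumption 1, the test (2), which does not depend on $D$, has level $\alpha$ on $\mathcal B^0(\bar D)$ and satisfies $\rho(\psi,D)\le C^*\varphi(D)$. In particular, $\rho^*(D)\asymp\varphi(D)$.*

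The proof is in Appendices A.1 and A.2. When the smoothness levels agree, only the shorter length matters.

**Corollary 1.** *Let $\eta=\eta_1=\eta_2\ge1/4$ and $n=n_2$. For all $n_1\ge n$,*
$$
\rho^*(D)\asymp\begin{cases}
n^{-2\eta/(4\eta+1)},&0\le D<D^*(\eta),\\
n^{-2\eta/(4\eta+1)}(\log en)^{(2\eta+1)/(8\eta+2)},&D=D^*(\eta),\\
n^{-1/2+2D/(2\eta+1)},&D^*(\eta)<D<1/4.
\end{cases}
$$
*For a common smoothness $\eta<1/4$, the rate (1) is unattainable for every $D$.*

The second corollary gives the exact rate in the original problem, and shows how memory removes the benefit of the longer series.

**Corollary 2.** *Let $\eta,\eta_1,\eta_2\ge1/2$.*

*(i) Under short memory,*
$$
\rho^*(0)\asymp\max\Big\{n_1^{-\frac{2\eta_1}{4\eta_1+1}},\ n_2^{-\frac{2\eta_2}{4\eta_2+1}},\ (n_1n_2)^{-\frac{\bar\eta}{4\bar\eta+1}}\Big\}.
$$
*As $n_2\to\infty$, this has the order (1) if and only if $\eta_2=\eta^*$, or $\eta_1=\eta^*$ and $n_1/n_2$ stays bounded.*

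*(ii) If $\eta\le\eta_1\le\eta_2$ and $D^*(\eta_1)<D<1/4$, then $\rho^*(D)\asymp n_2^{-1/2+2D/(2\eta_1+1)}$, however large $n_1$ is.*

For example, take $\eta=\eta_1=1$, $\eta_2=6$ and $n_1\asymp n_2^{4/3}$, which meets the length restriction of Nadin et al. (2026). The bound (1) has order $n_2^{-2/5}$. The minimax rate is $n_2^{-7/15}$ for $D=0$ and $n_2^{-11/30}$ for $D=1/5$.

## 4 Consequences for the EEG data

Table 1 evaluates Corollary 1 at the ends of the range of Hurst exponents $H=D+1/2$ reported by Nadin et al. (2026).

*Table 1. The critical Hurst exponent, and the exponent $\gamma$ in $\rho^*\asymp n^{-\gamma}$.*

| $\eta$ | Critical $H$ | $\gamma$ at $H=0.5$ | $\gamma$ at $H=0.66$ | $\gamma$ at $H=0.72$ |
|---|---|---|---|---|
| 1/2 | 0.667 | 0.333 | 0.333 | 0.280 |
| 1 | 0.650 | 0.400 | 0.393 | 0.353 |
| 2 | 0.639 | 0.444 | 0.436 | 0.412 |
| 4 | 0.632 | 0.471 | 0.464 | 0.451 |

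We have $D^*(2/3)=7/44<0.16$. Hence, if the reported exponents reflect fractional memory, no test has the guarantee (1) over the corresponding classes for any common smoothness $\eta\ge2/3$. This concerns worst case power, and does not contradict the differences detected in those recordings.

## 5 Discussion

The restriction $D<1/4$ cannot be removed. Take $f_1=g_0w_d$ with $g_0=(c+M_0)/2$, and $f_2=(1+an_2^{-1/2})f_1$ with a small $a>0$. The $\chi^2$ divergence from the null pair $(f_1,f_1)$ is $(1-a^2/n_2)^{-n_2/2}-1$ for every $d$, while $\|f_1-f_2\|_2\to\infty$ as $d\uparrow1/4$. Thus $\rho^*(1/4)=\infty$.

The variance of an $\mathcal L_2$ statistic with constant bandwidth involves $\int f^4$, which suggests a threshold at $d=1/8$. The true threshold is larger for every finite smoothness. It is the point where $f$ leaves $\mathcal L_p$ with $p=(8\eta+2)/(2\eta+1)<4$.

We have not treated exact constants, unknown smoothness, or the upper bound without Assumption 1. The constant $C_0$ comes from Chebyshev's inequality, so practical use of (2) would need a finer calibration.

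## A Appendix

The four lemmas used here are stated and proved in the Supplementary Material.

### A.1 Proof of Theorem 1(i)

*Step 1. Three pairs of hypotheses.* Let $g_0=(c+M_0)/2$ and $f_0=g_0w_D$. For a possibly random density $f$, consider the following pairs.

| Triple $(N,n;s)$ | Null | Alternative |
|---|---|---|
| $\mathsf t_1$ | $(f_0,f_0)$ | $(f,f_0)$ |
| $\mathsf t_2$ | $(f_0,f_0)$ | $(f_0,f)$ |
| $\mathsf t_3$ | $(f,f)$ | $(f,f_0)$ |

Call $f$ admissible if $f/w_D\in\mathcal F_{s'}$ for every $s'\in\{\eta,\eta_1,\eta_2\}$ with $s'\le s$. Suppose that $f$ is always admissible with $\|f-f_0\|_2\ge\rho$, and that the two mixture laws of the data are at total variation distance less than $1-\alpha-\beta$. Then every test of level $\alpha$ has type II error above $\beta$ at some alternative, so $\rho^*(D)\ge\rho$.

By Lemma 1(d), it suffices to achieve this, for each triple, with $\rho$ of the orders $n^{-s}$, $\epsilon^{s+1/2-2D}$ and $r$. If $f$ is not random, the two hypotheses differ only in the law of one series, which has length $n$. Below, $a>0$ is a sufficiently small constant.

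*Step 2. Unobserved lags.* Fix an integer $j\ge s+1$ and put
$$
f=f_0+an^{-s}\{2\sin(x/2)\}^{2j}\cos\{(n+j)x\}.
$$
The perturbation has no frequency of modulus below $n$, so $\Sigma_n(f)=\Sigma_n(f_0)$. Its norm is a constant multiple of $an^{-s}$. For $i\le\lfloor s\rfloor+1$, the derivative of order $i$ of $f/w_D-g_0$ is $O(an^{i-s})$, so $f$ is admissible. Hence $\rho^*(D)\gtrsim n^{-s}$.

*Step 3. Splitting the process.* Fix a nonzero smooth function $u$ with compact support in $(0,1)$ and $0\le u\le1$. For a cell $I$, let
$$
u_I(x)=a|I|^s\,u\{(|x|-\inf I)/|I|\},\qquad |x|\le\pi .
$$
We use two collections $\mathcal C$ of cells. One is the single cell $(\epsilon,2\epsilon]$. The other consists of the cells of $\mathcal P_D(N,n;s)$, except the first, that satisfy $h(b_I)\ge1/n$. For $\theta\in\{-1,0,1\}^{\mathcal C}$, put
$$
f_\theta=f_0\Big(1+\sum_{I\in\mathcal C}\theta_Iu_I\Big).
$$
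The bumps have disjoint supports and $i$th derivatives $O(a|I|^{s-i})$, so $f_\theta$ is admissible. If all $\theta_I=\pm1$, then
$$
\|f_\theta-f_0\|_2^2\asymp a^2\sum_{I\in\mathcal C}b_I^{-4D}|I|^{2s+1}. \tag{3}
$$

Let $p_I(x)=\{1+\operatorname{dist}(|x|,I)/|I|\}^{-2}$. We claim that $\sum_{I\in\mathcal C}p_I\le C_1$ for a constant $C_1$. Only the second collection needs an argument. Fix $x\in[0,\pi]$ and use Lemma 1(a).

- The cells with $x/4\le b_I\le4x$ are disjoint and have comparable lengths, so they contribute $O(1)$.
- The cells with $b_I<x/4$ contribute at most $4\sum|I|^2/x^2\le1$.
- The cells with $b_I>4x$ contribute at most $16\sum|I|^2/b_I^2\lesssim\epsilon\int_\epsilon^\infty y^{-2}dy=1$.

This proves the claim. With $v_I=f_0p_I/C_1$, we have
$$
f_\theta=\Big(f_0-\sum_Iv_I\Big)+\sum_I(v_I+\theta_If_0u_I),
$$
and all summands are even and nonnegative for small $a$. A series with density $f_\theta$ is therefore distributed as a sum of independent Gaussian series. One of them does not depend on $\theta$, and the one attached to $I$ depends only on $\theta_I$.

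Revealing these components can only increase total variation. When the $\theta_I$ are independent, both mixture laws of the components are products over $I$.

*Step 4. One cell.* Fix $I$ and a series of length $n_k\ge n$. Let $L_{k,\pm}$ be the likelihood ratio of its $I$th component under $\theta_I=\pm1$ against $\theta_I=0$. Write $\mathrm E_0$ for expectation under $\theta_I=0$, and $\bar L_k=(L_{k,+}+L_{k,-})/2$.

Apply Lemma 4 to $C_1u_I$. After a linear change of variables, the component has independent coordinates with variances $1+\theta_Iy_i^{1/2}$, where $0\le y_i\le1/2$ and
$$
\sum_iy_i\le\lambda_k:=C_2a^2n_k|I|^{2s+1}.
$$
A Gaussian integral gives
$$
\mathrm E_0L_{k,\pm}^2=\prod_i(1-y_i)^{-1/2},\qquad \mathrm E_0L_{k,+}L_{k,-}=\prod_i(1+y_i)^{-1/2}.
$$
Since $-\log(1-y)\le y+y^2$ for $|y|\le1/2$,
$$
\mathrm E_0L_{k,\pm}^2\le e^{\lambda_k},\qquad
\mathrm E_0\bar L_k^2\le\cosh\Big(\tfrac12\sum_i y_i\Big)\exp\Big(\tfrac12\sum_i y_i^2\Big)\le e^{\lambda_k^2}. \tag{4}
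$$

For $\mathsf t_3$ with a uniform random sign $\theta_I$, both hypotheses are mixtures. Let $\mathbb Q_0$ and $\mathbb Q_1$ be the joint laws of the two $I$th components under the null and the alternative. Their densities relative to $\theta_I=0$ are $(L_{1,+}L_{2,+}+L_{1,-}L_{2,-})/2$ and $\bar L_1$. Hence
$$
\frac{d\mathbb Q_0}{d\mathbb Q_1}=\bar L_2+Z\,\frac{L_{2,+}-L_{2,-}}2,\qquad Z=\frac{L_{1,+}-L_{1,-}}{L_{1,+}+L_{1,-}}.
$$
Under $\mathbb Q_1$, the variable $Z$ is centred and independent of the second series. Using $|L^{1/2}-1|\le|L-1|$ and (4), we get
$$
\mathrm E_{\mathbb Q_1}Z^2=\frac12\mathrm E_0\frac{(L_{1,+}-L_{1,-})^2}{L_{1,+}+L_{1,-}}\le\mathrm E_0\big(L_{1,+}^{1/2}-L_{1,-}^{1/2}\big)^2\le4(e^{\lambda_1}-1).
$$
As $|Z|\le1$, it follows that $\mathrm E_{\mathbb Q_1}Z^2\le5\lambda_1$, whatever the size of $\lambda_1$. If $\lambda_2\le1$, then $\mathrm E_0(L_{2,+}-L_{2,-})^2/4\le e^{\lambda_2}-1\le2\lambda_2$. Since $\lambda_2\le\lambda_1$, we obtain
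$$
1+\chi^2(\mathbb Q_0\|\mathbb Q_1)\le e^{\lambda_2^2}+10\lambda_1\lambda_2\le e^{11\lambda_1\lambda_2}. \tag{5}
$$

*Step 5. One bump at the pole.* Take the single cell $(\epsilon,2\epsilon]$ and $\theta_I=1$. Since $n\epsilon^{2s+1}\le1$, the first bound in (4) shows that the $\chi^2$ divergence between the hypotheses is at most $\exp(C_2a^2)-1$. Total variation is at most half the square root of this. By (3), $\rho^*(D)\gtrsim\epsilon^{s+1/2-2D}$.

*Step 6. Many bumps.* Take the second collection with independent uniform signs. Lemma 1(a) gives
$$
Nn\sum_{I\in\mathcal C}|I|^{4s+2}\lesssim Nn\int_\epsilon^\pi h^{4s+1}=1 .
$$
For $\mathsf t_3$ this also ensures $\lambda_2\le1$ in every cell. Multiply over the cells, using (4) for $\mathsf t_1,\mathsf t_2$ and (5) for $\mathsf t_3$. In each case the $\chi^2$ divergence is at most $\exp\{O(a^4)\}-1$.

The sum of $b_I^{-4D}|I|^{2s+1}$ over all cells except the first is at least a multiple of $r^2$. Those omitted from $\mathcal C$ have $|I|\lesssim1/n$ and contribute $O(n^{-2s})$. So either $r\lesssim n^{-s}$ and Step 2 applies, or (3) is at least a multiple of $a^2r^2$. In both cases $\rho^*(D)\gtrsim r$. ∎

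### A.2 Proof of Theorem 1(ii)

Write $f_k=w_{d_k}g_k$ and $\alpha_0=\min\{\alpha,\beta\}$. The classes are bounded in $\mathcal L_2$, and $\varphi(D)\ge n_2^{-1/2}$. The claim is therefore trivial for bounded $n_2$, and we assume that $n_2$ is large. Until Step 5, no constant depends on $D$.

*Step 1. The pilot values.* By Assumption 1, each $g_k$ has smoothness at least $\sigma$ under either hypothesis. For $x\in\{x_0,2x_0\}$, compare $Q_k(x)$ with $g_k(0)\int_x^{2x}y^{-2d_k}dy$. By Lemma 2(a,b), the relative root mean square error is at most a multiple of
$$
x_0^\sigma+n_k^{-\sigma}+(n_kx_0)^{-1/2}\lesssim n_2^{-\sigma/2}=\mu^2 .
$$
The ratio of the two integrals is $2^{1-2d_k}$. Hence, with probability at least $1-\alpha_0/2$, both $|\hat d_k-d_k|$ are at most $\mu/2$. On this event,
$$
d_k\le a_k\le d_k+2\mu,\qquad k=1,2, \tag{6}
$$
and $(a_1,a_2)$ belongs to a deterministic set of at most nine pairs. In Steps 2 and 3 we fix one of these pairs, so that $S$ is computed with nonrandom partitions and spaces. Put $\varrho=\varphi^\circ(A)$, and note that $\varrho\gtrsim n_2^{-1/2}$.

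*Step 2. Bias.* Every cell of a common refinement of dyadic partitions belongs to one of them. Let $(0,\epsilon_k]$ be the first cell of $\mathcal P_k$. The construction and Lemma 1 give, for $k=1,2$,
$$
\epsilon_k\ge\frac1{2n_k},\qquad \epsilon_k^{-4A}\lesssim n_k\varrho^2,\qquad \min_{I\in\mathcal P_k}|I|\gtrsim\frac1{n_k}. \tag{7}
$$
They also give
$$
\sum_{I\in\mathcal P_j}b_I^{-8A}\lesssim n_kn_l\varrho^4\quad\text{for }(k,l,j)=(1,1,1),\ (1,2,2),\ (2,1,2),\ (2,2,0). \tag{8}
$$

Let $s_k=\eta_k$ under the alternative and $s_k=\eta$ under the null. Then $n_k^{-\min(s_k,1)}\lesssim\varrho$. Under the null this uses Assumption 1, by which $\eta\ge1/2$, or $\eta\ge\eta_2$, or $\eta=\bar\eta$. The function $\Delta_k$ of Lemma 2 therefore satisfies
$$
\int_{\epsilon_k/2}^\pi\Delta_k^2\lesssim n_k^{-2\min(s_k,1)}+\epsilon_k^{-4A}/n_k\lesssim\varrho^2. \tag{9}
$$
Put $\bar f_k=\mathrm E\hat f_k'=\mathrm E\hat f_k''$. By (9) and Lemmas 2(a) and 3(a), $\|\bar f_k-\Pi_kf_k\|\lesssim\varrho$. Define
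$$
\delta=\bar f_1-\bar f_2,\qquad \zeta=\bar f_2-P_0\bar f_2 .
$$

Under the null, $\|\delta\|\lesssim\varrho$. Indeed, if $\eta\le\eta_1$, then $\Pi_1=\Pi_2$. If $\eta>\eta_1$, both partitions refine $\mathcal P_A(n_1,n_2;\eta)$, and Lemma 3(b) applies to the common density.

Under the alternative, Lemma 3(b) bounds each of $\|f_1-\Pi_1f_1\|$, $\|f_2-\Pi_2f_2\|$ and $\|f_2-\Pi_0f_2\|$ by a multiple of $\varrho$. Hence
$$
\|\delta-(f_1-f_2)\|+\|\zeta\|\lesssim\varrho. \tag{10}
$$

*Step 3. Fluctuations.* Let $e_k'=\hat f_k'-\bar f_k$ and $e_k''=\hat f_k''-\bar f_k$. Expanding $S$ gives
$$
S=\|\delta\|^2-\|\zeta\|^2+\langle\delta,e_1'+e_1''\rangle-\langle\delta+\zeta,e_2'+e_2''\rangle+W,
$$
$$
W=\langle e_1',P_1e_1''\rangle-\langle e_1',P_2e_2''\rangle-\langle e_2',P_2e_1''\rangle+\langle e_2',P_0e_2''\rangle .
$$
For fixed $u$, Lemma 3(a) shows that the adjoint image $\Pi_k^*u$ vanishes on $(0,\epsilon_k/2]$ and has norm $O(\|u\|)$. Lemma 2(b) and (7) then give $\mathrm E\langle u,e_k'\rangle^2\lesssim\varrho^2\|u\|^2$. The same holds for $e_k''$.

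Each term of $W$ has the form in Lemma 2(c). Its kernel $\mathcal K$ is that of the operator $\Pi_k^*P_j\Pi_l$, with $(k,l,j)$ as in (8). This kernel vanishes unless $x>\epsilon_k/2$ and $y>\epsilon_l/2$.

The operator acts separately on each cell $I$ of $\mathcal P_j$, with bounded norm and with rank at most $\dim\mathcal E\le2(q+1)^2$. Thus $\iint_{I\times I}\mathcal K^2\lesssim1$. Treating the first cell separately, we bound the variance of the term by a multiple of
$$
\frac1{n_kn_l}\Big\{(\epsilon_k\epsilon_l)^{-4A}+\sum_{I\in\mathcal P_j}b_I^{-8A}\Big\}\lesssim\varrho^4 .
$$
If $k\ne l$, the term is centred. If $k=l$, the $\mathcal L_1$ bound in Lemma 3(a) and (7) give $\|\mathcal K\|_\infty\lesssim n_k$, so its mean is $O(\varrho^2)$ by (9). Therefore $\mathrm EW^2\lesssim\varrho^4$.

Apply Chebyshev's inequality and $2xy\le x^2+y^2$. With probability at least $1-\alpha_0/18$,
$$
\big|S-\|\delta\|^2+\|\zeta\|^2\big|\le\tfrac12\|\delta\|^2+\tfrac12\|\zeta\|^2+C_3\varrho^2. \tag{11}
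$$

*Step 4. The two errors.* By a union bound over the nine pairs, (6) and (11) hold for the pair actually selected with probability at least $1-\alpha_0$. Under the null, (11) gives $S\le\frac32\|\delta\|^2+C_3\varrho^2\le C_0\varrho^2$ for large $C_0$. Under the alternative, (10) and (11) give $S>C_0\varrho^2$ as soon as $\|f_1-f_2\|_2\ge C_4\varrho$.

*Step 5. Adaptation to the memory.* It remains to show that $\varrho\lesssim\varphi(D)$ when $d_1,d_2\le D$. By (6), $A\le D+2\mu$. Lemma 1(c,d) gives
$$
\omega_A^\circ(N,n;s)\lesssim n^{4\mu}\omega_D(N,n;s).
$$
The factor $n^{4\mu}$ is bounded for $n=n_2$, and also for $n=n_1$ if $\mu\log n_1\le1$. Otherwise, for a constant $\gamma>0$,
$$
\omega_A^\circ(\mathsf t_1)\lesssim\omega_{\bar D}(\mathsf t_1)\lesssim n_1^{-\gamma}\le e^{-\gamma/\mu}\lesssim n_2^{-1/2}\le\varphi(D).
$$
This completes the proof. ∎

### A.3 Proof of Corollaries 1 and 2

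The inequality $1/2-2D/(2s+1)<2s/(4s+1)$ is equivalent to $D>D^*(s)$. The inequality $s<2s/(4s+1)$ is equivalent to $s<1/4$. For a common smoothness, $\varphi(D)\asymp\omega_D(n_2,n_2;\eta)$. Corollary 1 follows.

In Corollary 2(i), the second and third terms of each $\omega_0$ are at most $n_2^{-1/2}$, which gives the formula. The bound (1) has order $n_2^{-2\eta^*/(4\eta^*+1)}$, and no term of the formula exceeds this. The second term has this order exactly when $\eta_2=\eta^*$. The first has it exactly when $\eta_1=\eta^*$ and $n_1\asymp n_2$, and these conditions are also necessary for the third.

In part (ii), $\bar\eta=\eta_1$ and $D>D^*(\eta_1)\ge D^*(\eta_2)$. The second term therefore dominates each $\omega_D(\mathsf t_j)$, and it is largest for $\mathsf t_3$. ∎

## B Supplementary Material

Except in Lemma 1(d), constants are uniform over memory parameters and pilot values in $[0,\bar D]$.

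### B.1 Partitions

**Lemma 1.** *Let $N\ge n\ge1$, and write $\omega^\circ_D=\omega^\circ_D(N,n;s)$. Sums run over the cells of $\mathcal P_D(N,n;s)$.*

*(a) Every cell except the first satisfies $|I|\asymp\max\{h(b_I),1/n\}\lesssim\epsilon$. Moreover, $\int_\epsilon^\pi h^{4s+1}=1/(Nn)$.*

*(b) We have*
$$
\sum_Ib_I^{-4D}|I|^{2s+1}\lesssim(\omega_D^\circ)^2,\qquad \sum_Ib_I^{-8D}\lesssim Nn(\omega_D^\circ)^4,\qquad \epsilon^{-4D}\lesssim n(\omega_D^\circ)^2 .
$$

*(c) If $D'\le D+t$ with $0\le t\le2$, then $\omega_{D'}^\circ\lesssim n^{2t}\omega_D^\circ$.*

*(d) For fixed $D$, $\omega_D^\circ\asymp\omega_D(N,n;s)$.*

*Proof.* The identities $4D+2s\kappa=8D-\kappa=(4s+1)\kappa$ give the integral in (a), as well as
$$
r^2=(Nn)^{-\frac{2s}{4s+1}}\Lambda^{\frac{2s+1}{4s+1}},\qquad \int_\epsilon^\pi\frac{x^{-8D}}{h(x)}\,dx=Nnr^4. \tag{12}
$$
Since $\Lambda\gtrsim\epsilon^{1-(4s+1)\kappa}$, we have $h(\epsilon)^{4s+1}\lesssim(n^2\epsilon)^{-1}\asymp\epsilon^{4s+1}$. The function $h$ is nonincreasing and $1/n\le2\epsilon$. Thus $\max\{h,1/n\}\lesssim\epsilon$ on $[\epsilon,\pi]$, and (a) follows from the construction.

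For (b), compare the sums over all cells except the first with integrals. They are at most multiples of $r^2+n^{-2s}$ and $Nnr^4$. The first cell and the last inequality are covered by $\epsilon^{-4D}\asymp n\epsilon^{2s+1-4D}$.

For (c), replacing $D$ by $D'$ multiplies $\Lambda$ by at most a constant times $\epsilon^{-4t(4s+1)/(2s+1)}$. Hence it multiplies $r$ and $\epsilon^{s+1/2-2D}$ by $O(\epsilon^{-2t})$, and $\epsilon^{-1}\le2n$.

For (d), note that $(4s+1)\kappa=D/D^*(s)$. So $\Lambda$ has order $1$, $\log en$ or $\epsilon^{1-D/D^*(s)}$, according as $D$ is below, at or above $D^*(s)$. In the first two cases, (12) gives $r\asymp\ell(Nn)^{-s/(4s+1)}$. In the third it gives $(Nn)^{-s/(4s+1)}\lesssim r\lesssim\epsilon^{s+1/2-2D}$. Finally, $\epsilon^{s+1/2-2D}\asymp n^{-1/2+2D/(2s+1)}$. ∎

### B.2 Periodograms

We use two standard facts (Bogachev, 1998, Chapter 5). If a Gaussian vector $\xi$ has covariance operator of norm at most $\lambda$, then $\operatorname{Var}F(\xi)\le\lambda\,\mathrm E|\nabla F(\xi)|^2$ for every polynomial $F$. If $F$ has degree at most two, then $\mathrm EF^4\le81(\mathrm EF^2)^2$.

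**Lemma 2.** *Let $f_k=w_{d_k}g_k$ with $g_k\in\mathcal F_{s_k}$. Let $z_k\ge1/(4n_k)$ and $G_k=[z_k,\pi]$, and put*
$$
\Delta_k(x)=x^{-2d_k}\{n_k^{-\min(s_k,1)}+(n_kx)^{-1}\}.
$$

*(a) We have $\mathrm EY_k'=\mathrm EY_k''$, and $|\mathrm EY_k'-f_k|\lesssim\Delta_k$ on $G_k$.*

*(b) For bounded $\phi$, $\operatorname{Var}\int_{G_k}\phi Y_k'\lesssim n_k^{-1}\int_{G_k}\phi(x)^2x^{-4d_k}dx$. The same holds for $Y_k''$.*

*(c) Let $\mathcal K$ be bounded and vanish off $G_k\times G_l$, and put*
$$
U=\iint\mathcal K(x,y)\,(Y_k'-\mathrm EY_k')(x)\,(Y_l''-\mathrm EY_l'')(y)\,dx\,dy .
$$
*Then*
$$
\operatorname{Var}U\lesssim\frac1{n_kn_l}\iint\mathcal K(x,y)^2x^{-4d_k}y^{-4d_l}\,dx\,dy .
$$
*If $k\ne l$, then $\mathrm EU=0$. If $k=l$, then $|\mathrm EU|\lesssim n_k^{-1}\|\mathcal K\|_\infty\int_{G_k}\Delta_k^2$.*

*Proof.* We drop the index $k$ where possible. The function $T(x)=\sum_t\tau_te^{itx}$ is a multiple of the Fejér kernel, so
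$$
0\le T(x)\lesssim n^{1/2}(1+n|x|)^{-2},\qquad |x|\le\pi .
$$
We claim that for $x\in G$,
$$
\int_{-\pi}^\pi f(z)T(x-z)\,dz\lesssim n^{-1/2}x^{-2d},\qquad \int_{-\pi}^\pi\{f(z)-f(x)\}^2T(x-z)^2dz\lesssim\Delta(x)^2. \tag{13}
$$
Let $t$ be the distance from $x$ to $z$ on the circle. For $|z|\ge x/2$, we have
$$
f(z)\lesssim x^{-2d},\qquad |f(z)-f(x)|\lesssim x^{-2d}(t^{\min(s,1)}+t/x).
$$
Integrating these against $T$ and $T^2$ gives the stated orders. For $|z|<x/2$, we have $T(x-z)\lesssim n^{1/2}(nx)^{-2}$. The integrals of $f$ and $f^2$ over this set are $O(x^{1-2d})$ and $O(x^{1-4d})$. Since $nx\ge1/4$, (13) follows.

Both periodograms have mean $(2\pi)^{-1}\int f(z)T(x-z)^2dz$, and $(2\pi)^{-1}\int T^2=1$. So (13) implies (a).

Write $Y'=|J'|^2$ and $Y''=|J''|^2$, where $J',J''$ are the sums in Section 3.1, and put $\xi'(x)=x^dJ'(x)$. For complex $\phi\in\mathcal L_2(G)$, the Cauchy–Schwarz inequality, (13) and $\int T\lesssim n^{-1/2}$ give
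$$
\mathrm E\Big|\int_G\phi\,\xi'\Big|^2=\frac1{2\pi}\int_{-\pi}^\pi f(z)\Big|\int_GT(x-z)x^d\phi(x)\,dx\Big|^2dz\lesssim\frac1n\int_G|\phi|^2 .
$$
Thus $\xi'$ is a Gaussian vector in a finite-dimensional real subspace of the complex space $\mathcal L_2(G)$, with covariance norm $O(1/n)$. By (a), $\mathrm E|\xi'(x)|^2\lesssim1$. The same holds for $\xi''=x^dJ''$. The gradient of $\int_G\phi Y'$ with respect to $\xi'$ is $2\phi x^{-2d}\xi'$, which proves (b).

For (c), the pair $(n_k^{1/2}\xi_k',n_l^{1/2}\xi_l'')$ has bounded covariance norm, because each member does. The gradient of $U$ with respect to $\xi_k'$ is
$$
2x^{-2d_k}\xi_k'(x)\int\mathcal K(x,y)(Y_l''-\mathrm EY_l'')(y)\,dy .
$$
By the Cauchy–Schwarz inequality, the fourth moment bound and (b), its expected squared norm is at most a multiple of $n_l^{-1}\iint\mathcal K^2x^{-4d_k}y^{-4d_l}$. The other gradient is treated in the same way. This gives the variance bound.

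If $k\ne l$, then $\mathrm EU=0$ by independence. If $k=l$, put $R(x,y)=\mathrm EJ'(x)\overline{J''(y)}$. The formula for Gaussian fourth moments gives
$$
\operatorname{Cov}\{Y'(x),Y''(y)\}=|R(x,y)|^2+|R(x,-y)|^2 .
$$
Moreover, $R(x,y)=\sum_t\tau_te^{-ity}c_t(x)$, where
$$
c_t(x)=\frac1{2\pi}\int_{-\pi}^\pi\{f(z)-f(x)\}T(x-z)e^{i(2m+t)z}dz .
$$
Subtracting $f(x)$ is allowed because $T$ has degree below $m$, while $2m+t>m$. Since $\tau_t^2\lesssim1/n$, Bessel's inequality and (13) give $\int_{-\pi}^\pi|R(x,y)|^2dy\lesssim\Delta(x)^2/n$. Integrating over $x\in G$ bounds $|\mathrm EU|$. ∎

### B.3 Local fit

**Lemma 3.** *Let $\mathcal P$ be a finite dyadic partition with first cell $(0,\epsilon]$, and let $\Pi=\Pi_{\mathcal P}$.*

*(a) We have $\|\Pi u\|\lesssim\|u\|_{\mathcal L_2(\epsilon/2,\pi)}$ and $\|\Pi u\|\lesssim(\min_I|I|)^{-1/2}\|u\|_{\mathcal L_1(0,\pi)}$.*

*(b) Let $f=w_dg$, where $g\in\mathcal F_s$, $s\le q$, and $d\le a_k\le d+2\mu$ for some $k$. If $\mathcal P$ refines $\mathcal P_A(N,n;s)$, then $\|f-\Pi f\|\lesssim\omega_A^\circ(N,n;s)+n_2^{-1/2}$.*

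*Proof.* We first show that every $e\in\mathcal E$ satisfies, on every cell,
$$
\int_Ie^2\lesssim\int_{I^\circ}e^2,\qquad \sup_{I^\circ}e^2\lesssim|I|^{-1}\int_{I^\circ}e^2. \tag{14}
$$
Write $I^\circ=(2^{-\lambda}b_I,b_I]$ with $0<\lambda\le1$, and put $v(t)=e\{b_I\exp(-\lambda t)\}$. Then
$$
\prod_{\nu=1}^M(\partial_t-z_\nu)v=0,
$$
where $M=2(q+1)^2$ and all $z_\nu\in[-q,2\bar D]$.

Let $v_0=v$, $v_\nu=(\partial_t-z_\nu)v_{\nu-1}$ and $|v|_*=\max_{\nu<M}|v_\nu(0)|$. Solving these first order equations in turn, starting from $v_M=0$, gives
$$
|v(t)|\lesssim(1+t)^M\exp(2\bar Dt)\,|v|_*,\qquad t\ge0 .
$$
The integral $\int_0^{\log2}v^2$ is continuous in the roots and the initial values, and is positive when $|v|_*=1$. By compactness it is at least a constant times $|v|_*^2$. These two bounds give the second inequality in (14).

The first inequality is trivial except on the first cell, where $\lambda=1$. There it follows from $\int_0^\infty v(t)^2\exp(-t)\,dt\lesssim|v|_*^2$, which holds because $4\bar D<1$.

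On each $I^\circ$, the operator $\Pi$ is an orthogonal projection. Thus (14) gives the first bound in (a). The second follows from (14) and $\int_{I^\circ}(\Pi u)^2=\int_{I^\circ}u\,\Pi u$.

For (b), $\Pi$ is bounded and fixes $V(\mathcal P)$, so it suffices to approximate $f$ from that space. Write $f=x^{-2d}\tilde g$, where $\tilde g$ is $g$ times a function that is smooth on $[0,\pi]$. On each cell $I$ of $\mathcal P_A(N,n;s)$, replace $\tilde g$ by a Taylor polynomial of degree $\lfloor s\rfloor$. The resulting piecewise polynomial $p$ is bounded and satisfies $|\tilde g-p|\lesssim|I|^s$ on $I$. Since $d\le A$, Lemma 1(b) gives $\|f-x^{-2d}p\|\lesssim\omega_A^\circ(N,n;s)$.

Next replace $x^{-2d}$ by
$$
x^{-2a_k}\sum_{j=0}^q\frac{\{2(a_k-d)\log x\}^j}{j!}.
$$
Its product with $p$ lies in $V(\mathcal P)$. The additional error is at most a multiple of $x^{-2a_k}|\mu\log x|^{q+1}$. The norm of this function is $O(\mu^q)$, and $\mu^q\le n_2^{-1/2}$. ∎

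### B.4 Information in one component

**Lemma 4.** *Let $I\subset(0,\pi]$ be an interval with $1/n\lesssim|I|\le\inf I$. Put $p_I(x)=\{1+\operatorname{dist}(|x|,I)/|I|\}^{-2}$ and $v=w_Dp_I$. Let $u$ be even, vanish off $\pm I$, and satisfy $0\le u\le\bar u$. Then*
$$
B=\Sigma_n(v)^{-1/2}\,\Sigma_n(w_Du)\,\Sigma_n(v)^{-1/2}
$$
*has eigenvalues in $[0,\bar u]$, and $\operatorname{tr}B^2\lesssim\bar u^2n|I|$.*

*Proof.* Since $p_I=1$ on $\pm I$, we have $0\le w_Du=vu\le\bar uv$. This gives the claim on the eigenvalues, and hence $\operatorname{tr}B^2\le\bar u\operatorname{tr}B$.

Let $e(x)=(1,e^{ix},\dots,e^{i(n-1)x})^{\mathsf T}$ and $K(x)=e(x)^*\Sigma_n(v)^{-1}e(x)$. Then
$$
\operatorname{tr}B=\frac1{2\pi}\int_{-\pi}^\pi uvK,\qquad K(x)=\sup_Q\frac{|Q(x)|^2}{(2\pi)^{-1}\int|Q|^2v}.
$$
The supremum is over nonzero linear combinations $Q$ of the entries of $e$; thus $1/K$ is the classical Christoffel function.

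Every such $Q$ is reproduced by convolution with the de la Vallée Poussin kernel $V_n$, which satisfies $|V_n(t)|\lesssim n(1+n|t|)^{-2}$ for $|t|\le\pi$. By the Cauchy–Schwarz inequality,
$$
K(x)\le\frac1{2\pi}\int_{-\pi}^\pi\frac{V_n(t)^2}{v(x-t)}\,dt .
$$
For $x\in I$ we have $x\ge|I|\gtrsim1/n$, so
$$
\frac{v(x)}{v(x-t)}\lesssim\Big(1+\frac{|t|}x\Big)^{2D}\Big(1+\frac{|t|}{|I|}\Big)^2\lesssim(1+n|t|)^{2+2D}.
$$
As $2D<1$, it follows that
$$
v(x)K(x)\lesssim n^2\int_{-\pi}^\pi(1+n|t|)^{2D-2}dt\lesssim n .
$$
The same holds on $-I$ by symmetry. Therefore $\operatorname{tr}B\lesssim\bar u\,n|I|$. ∎
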